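# The Sampling Law of Minimum Trace Factor Analysis

Claude

*Autonomous unpublished manuscript*

### Exact bias and the onset of Heywood cases

**Abstract.** Minimum trace factor analysis (MTFA) is exact on the covariance matrix of an incoherent factor model. On a sample covariance matrix it overstates reliability and produces negative variances, known as Heywood cases. We determine both effects for Gaussian data when the number of variables $p$ is large. Sample MTFA behaves like population MTFA with its objective multiplied by a degrees-of-freedom factor. This holds for factor models of small constant coherence, with rank up to a fraction of $p$ and with no condition on the factor eigenvalues. For incoherent models of low rank, with noise variances $\omega_i^2$ and $n$ observations, we find the limits of the individual estimated variances. We also prove a sharp threshold: variable $i$ becomes a Heywood case when $n\omega_i^2$ falls below $\sum_j\omega_j^2$. The formulas lead to a scale-free correction of MTFA that needs neither the rank nor a tuning parameter.

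## 1 Introduction

Minimum trace factor analysis, which originates with Ledermann (1940), removes from a symmetric $p\times p$ matrix $A$ as much diagonal variance as positive semidefiniteness allows. Write $\langle A,B\rangle=\operatorname{tr}(AB)$ and let $\mathcal E$ be the set of correlation matrices. The program and its dual are
$$T(A)=\max\{\operatorname{tr}\mathscr D:\ \mathscr D\text{ diagonal},\ \mathscr D\preceq A\}=\min_{Q\in\mathcal E}\langle A,Q\rangle .\tag{1}$$
For a test with item covariance $\Sigma$, the number $1-T(\Sigma)/(\mathbf 1^\top\Sigma\mathbf 1)$ is a lower bound to reliability (Bentler, 1972). With the added constraint $\mathscr D\succeq0$ it is the *greatest lower bound* (Jackson and Agunwamba, 1977).

Population input is well understood. For $L\succeq0$ let $U$ be an orthonormal basis of its column space, and let $\hbar=\max_i|U^\top e_i|^2$ be its coherence.

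**Proposition 1** (Saunderson et al., 2012). *If $\Sigma=L+D$ with $D$ diagonal and $\hbar<1/2$, then $D$ is the unique maximizer in (1) for $A=\Sigma$.*

In practice the input is a sample covariance matrix $\hat\Sigma$, and two things go wrong. First, the reliability bound is biased upward, often severely even with a thousand subjects (Shapiro and ten Berge, 2000; ten Berge and Sočan, 2004). Second, the maximizer $\hat D$ may have negative entries. The sampling theory of Shapiro (1982a) and Shapiro and ten Berge (2000) keeps $p$ fixed, although the bias grows with $p$.

Li and Shkolnik (2024) responded to the overfitting with the relaxed program
$$\min\Big\{\tau\operatorname{tr}\mathscr L+\tfrac12\|\hat\Sigma-\mathscr L-\mathscr D\|_F^2:\ \mathscr L\succeq0,\ \mathscr D\text{ diagonal}\Big\},\tag{2}$$
whose solution tends to that of MTFA as $\tau\downarrow0$. They bound its subspace error up to constants and show that a large enough $\tau$ removes Heywood cases. These results do not say what sample MTFA estimates, how large its bias is, or when Heywood cases occur. This paper answers those questions.

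### 1.1 Motivating example

Let $\Sigma=L+\operatorname{diag}(\omega_i^2)$, where $L$ is incoherent and has low rank. Put
$$\omega_{\rm sum}^2=\sum_i\omega_i^2,\qquad p_*=\frac{(\sum_i\omega_i)^2}{\omega_{\rm sum}^2}\le p .$$
We show that, with $n>p_*$ observations, $\hat D_{ii}$ estimates
$$\boxed{\ \bar d_i=\Big(1-\sqrt{p_*/n}\Big)\Big(\omega_i^2-\omega_i\,\frac{\omega_{\rm sum}}{\sqrt n}\Big).\ }\tag{3}$$

Suppose half of the noise variances equal $1$ and half equal $9$. At $n=4p$ their estimates converge to about $-0.07$ and $3.12$. Every low-noise variable is a Heywood case, and only 31% of the total noise variance is found. The Heywood cases disappear at $n=5p$. At $n=100p$, 17% of the noise variance is still missing. None of these numbers depends on the strength of the factors.

### 1.2 Contributions

- **A formula for the bias.** A deterministic program bounds the sample value of MTFA from below for every $\Sigma$. It gives the value itself when its dual solution is delocalized (Theorem 3).
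- **The estimator in factor models.** The same program gives the limit of $\hat D$, with no assumption on the condition number and with rank allowed to be proportional to $p$. This also covers (2) when $\tau$ is polynomially smaller than the noise level (Theorem 7).
- **A sharp threshold for Heywood cases.** For low rank we control all coordinates simultaneously and locate the threshold at $n=\omega_{\rm sum}^2/\min_i\omega_i^2$ (Theorem 9).
- **A correction.** Suitable weights make the leading bias a known scalar factor, however unequal the noise variances are (Theorem 11).

**Conventions.** Throughout, $n\hat\Sigma$ is Wishart with $n$ degrees of freedom and covariance $\Sigma\succ0$, and $\gamma=p/n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the sum of absolute entries. A number $K\ge2$ is fixed. Positive constants $c,C$ depend only on $K$ and may change between occurrences, and $p$ is large enough. "With high probability" (w.h.p.) means with probability $1-O(p^{-8})$.

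## 2 A Penalized Program and its Properties

For a diagonal $\mathscr D\prec\Sigma$ define $\operatorname{df}(\mathscr D)=\operatorname{tr}[\Sigma(\Sigma-\mathscr D)^{-1}]$. This is the degrees of freedom of a ridge regression with penalty matrix $-\mathscr D$. Consider
$$T_n(\Sigma)=\max\Big\{\Big(1-\frac{\operatorname{df}(\mathscr D)}n\Big)\operatorname{tr}\mathscr D:\ \mathscr D\text{ diagonal},\ \mathscr D\prec\Sigma,\ \operatorname{df}(\mathscr D)\le n\Big\}.\tag{4}$$
We assume in this section that the objective is positive at some feasible point. This always holds when $n>p$.

**Lemma 2.** *The objective is strictly log-concave where it is positive, and (4) has a unique maximizer $D^\circ$. Put*
$$G=(\Sigma-D^\circ)^{-1},\quad H=\Sigma^{1/2}G\Sigma^{1/2},\quad \kappa=\frac{\operatorname{tr}H}{n},\quad s=1-\kappa,\quad t^2=\frac{\operatorname{tr}D^\circ}{ns}.$$
*Then $Q^\circ=t^2G\Sigma G$ is a correlation matrix, $\operatorname{tr}H^2=n$, $\kappa\le\sqrt\gamma$, and $T_n(\Sigma)=s^2t^2n$.*

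Our prediction for $\hat D$ is $D^*=sD^\circ$, whose trace is $T_n(\Sigma)$. Let $\rho=\|H\|^2/n\in[1/p,1]$. This is the share of the top eigenvalue in the trace of $\Sigma^{1/2}Q^\circ\Sigma^{1/2}$.

**Theorem 3** (Sampling formula). *For every $\Sigma$, w.h.p.,*
$$T(\hat\Sigma)\ \ge\ \Big(1-\frac Cs\sqrt{\frac{\log p}n}\Big)T_n(\Sigma).$$
*If moreover $n\ge p/K$ and $\rho\le p^{-1/K}$, then w.h.p.*
$$T(\hat\Sigma)\ \le\ T_n(\Sigma)+\frac Cs\,\rho^{1/8}\operatorname{tr}\Sigma .$$
*Both statements also hold for the greatest lower bound, that is, when $\mathscr D\succeq0$ is imposed in the maximum in (1) and in (4).*

The lower bound holds because a slightly shrunken $D^*$ is feasible for $\hat\Sigma$. For the upper bound we couple $\hat\Sigma$ with independent $N(0,Q^\circ)$ vectors along which the sample variance is unusually small. Their empirical covariance is an almost feasible dual point.

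**Remark 4.** No factor structure is assumed. If $\Sigma$ consists of $m$ identical diagonal blocks, uniqueness of $D^\circ$ gives $\rho\le1/m$, whatever the block is. If $\Sigma=\operatorname{diag}(\omega_i^2)$ and $n>p_*$, then $D^*_{ii}=\bar d_i$ and $\rho=\max_i\omega_i^2/\omega_{\rm sum}^2$.

**Remark 5.** When $\rho$ is of order one we prove only the lower bound. The predictions of Javanmard et al. (2016) for a spiked Wigner cost suggest that it can then be strict.

## 3 Statistical Guarantees

### 3.1 Factor model

**Assumption 6.** $\Sigma=L+D$, where $L\succeq0$ has coherence $\hbar$ and $D=\operatorname{diag}(\omega_i^2)$ with $1/K\le\omega_i^2\le K$. Also $n\ge(1+1/K)p_*$.

The eigenvalues of $L$ are unrestricted, and there is no upper bound on $n$. Let $\hat D(\tau)$ be the diagonal part of the solution of (2), and set $\hat D(0)=\hat D$.

**Theorem 7.** *There is $\hbar_0(K)>0$ such that, under Assumption 6 with $\hbar\le\hbar_0$, the value of (4) is positive and*
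$$\max_i|D^*_{ii}-\bar d_i|\le C\hbar\sqrt\gamma .$$
*Moreover, w.h.p., for all $0\le\tau\le p^{-1/K}\sqrt\gamma$,*
$$\frac1p\|\hat D(\tau)-D^*\|_1\le Cp^{-c}\sqrt\gamma .$$

The bias $\omega_i^2-\bar d_i$ has order $\sqrt\gamma$. Thus $D^*$ captures the bias up to a vanishing relative error, both for $n\asymp p$ and for $n\gg p$. The relaxation (2) leaves this bias intact until $\tau$ comes within a subpolynomial factor of $\sqrt\gamma$.

**Corollary 8** (Bias of the reliability bound). *Under the assumptions of Theorem 7, w.h.p.,*
$$\frac{T(\hat\Sigma)}{T(\Sigma)}=\Big(1-\sqrt{p_*/n}\Big)^2+O\big((\hbar+p^{-c})\sqrt\gamma\big).$$
*If $n\min_i\omega_i^2\ge(1+1/K)\omega_{\rm sum}^2$, the same holds with the constraint $\mathscr D\succeq0$.*

### 3.2 Heywood cases and the estimated subspace

An averaged bound cannot exclude a single Heywood case. The next theorem controls individual coordinates.

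**Theorem 9.** *There is $c_0(K)>0$ with the following property. Suppose Assumption 6 holds, $n\le Kp$ and $\hbar\le p^{c_0-1}$. Fix $0<\delta\le1/(5\sqrt K)$. For $p\ge p_0(K,\delta)$, w.h.p., the following hold for all $i$ simultaneously.*

*(a) If at least $p^{1-c_0}$ indices $j$ satisfy $|\omega_j-\omega_i|\le\delta$, then $|\hat D_{ii}-\bar d_i|\le C\delta$.*

*(b) If $n\ge(1+1/K)p$, then*
$$n\omega_i^2\le(1-\delta)\omega_{\rm sum}^2\ \Rightarrow\ \hat D_{ii}<0,\qquad n\omega_i^2\ge(1+\delta)\omega_{\rm sum}^2\ \Rightarrow\ \hat D_{ii}>0 .$$

Part (b) applies even to a variable whose variance is far from all the others. The coherence condition holds, for example, if $\hbar\le\mu r/p$ with $\mu$ and the rank $r$ polylogarithmic in $p$.

The proof shows that the dual solution has no large eigenvalue, and then removes one or two variables. Their effect on the optimal value concentrates, and this determines the corresponding entries of $\hat D$.

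Part (a), with $\delta$ arbitrarily small, has an immediate consequence.

**Corollary 10.** *Consider a sequence of models as in Theorem 9. Suppose that for every $\delta$ the hypothesis of (a) eventually holds for all $i$, as it does when the $\omega_i$ are sampled from a fixed distribution. Then $\hat L=\hat\Sigma-\hat D$ satisfies*
$$\big\|\hat L-L-(\hat\Sigma-\Sigma)-\operatorname{diag}(\omega_i^2-\bar d_i)\big\|\to0\quad\text{in probability}.$$

So MTFA is asymptotically PCA of $\hat\Sigma-\operatorname{diag}(\bar d_i)$. By the Davis–Kahan theorem, the two agree in the limit on every eigenspace separated by a gap of order one. The residue $\omega_i^2-\bar d_i$ increases with $\omega_i$, so MTFA retains heteroskedasticity of order $\sqrt\gamma$. Bounds that hold only up to constants cannot detect this.

## 4 Proposed Algorithm

When the variances are equal, (3) reduces to $(1-\sqrt\gamma)^2\omega_i^2$. This suggests equalizing them first. We use weighted MTFA (Shapiro, 1982b) with the scaling of Harris (1962).

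> **Algorithm 1.** Input: $\hat\Sigma$ and $n>p$.
> 1. Set $w_i=(\hat\Sigma^{-1})_{ii}$.
> 2. Let $\hat D^w$ maximize $\sum_iw_i\mathscr D_{ii}$ over diagonal $\mathscr D\preceq\hat\Sigma$.
> 3. Return $\tilde D=\hat D^w/(1-\sqrt{p/n})^2$.

**Theorem 11.** *Let $\Sigma=L+D$ with $L\succeq0$ and any diagonal $D\succ0$. Let $\hbar$ be the coherence of $D^{-1/2}LD^{-1/2}$. If $n\ge(1+1/K)p$ and $\hbar\le\hbar_0/2$, then w.h.p.*
$$\frac1p\sum_i\Big|\frac{\tilde D_{ii}}{D_{ii}}-1\Big|\le C(\hbar+p^{-c})\sqrt\gamma .$$

The error of uncorrected MTFA has order $\sqrt\gamma$ even when $L=0$. The error of the classical estimate $1/w_i$ can have order $\hbar$ even when $n=\infty$. The leading term above is the product of the two.

## 5 Connections to Literature

**Factor analysis.** Shapiro and ten Berge (2000) give the asymptotic bias for fixed $p$. To our knowledge, no formula for growing $p$ and no Heywood threshold for MTFA was known. Zhang et al. (2022), Zhou and Chen (2023) and Li and Shkolnik (2024) give rates for subspace estimation. Work on ellipsoid fitting, such as Misiakiewicz and Wen (2026), concerns exact recovery from noiseless input.

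**Random semidefinite programs.** Montanari and Sen (2016) found the limiting value of the dual program in (1) for a Gaussian Wigner cost. Bhardwaj and Narayanan (2026) used Gaussian comparison to show that solutions for dense random graphs have high rank. Lemma 15 below is in that spirit.

The closest work is Esfandiari and Hajiaghayi (2027). For orthogonally invariant costs, including a white Wishart matrix at its upper edge, they find the optimal rank, the second-order value and the empirical law of the diagonal. Their results are finer than ours in that setting. However, invariance makes the optimal diagonal constant to first order, so the nonlinear law (3) and its Heywood threshold do not arise.

**Techniques.** For a fixed $\mathscr D$, the factor in (4) is of the kind found in variational formulas for spectral edges (Lehner, 1999; Kunisky, 2026). Lemma 12 is a standard use of Gordon's inequality. The harder direction is that a diagonal chosen after seeing the data does no better. For this, Lemma 13 combines the bidiagonal Wishart model (Silverstein, 1985) with the adaptive conditioning of Bolthausen (2014). Removing variables, as in Theorem 9, is the cavity method of spin glass theory. Lemma 16 uses the known principle that a weak spike stays hidden (Onatski et al., 2013).

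**Limitations.** The proofs use Gaussian data, and the exponents are small and not optimized. We make no claim about accuracy at small $p$, and we do not treat $\tau\asymp\sqrt\gamma$.

## Appendix: Proofs

Write $\hat\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$, where $S=Z^\top Z/n$ and $Z$ is an $n\times p$ standard Gaussian matrix. Put
$$B=\Sigma^{-1/2}D^\circ\Sigma^{-1/2}=I-H^{-1}.$$
Each event said below to hold w.h.p. fails with probability $O(p^{-10})$. Theorem 9 takes a final union over $O(p^2)$ such events.

### A.1 Auxiliary Lemmas

We use four standard facts.

**(F1)** (Gordon, 1988; Thrampoulidis et al., 2015.) Let $\mathcal Y$ be a compact set of unit vectors and $\psi$ a continuous function. For independent standard Gaussian $g\in\mathbb R^p$ and $g'\in\mathbb R^n$,
$$\mathbb P\{\exists y\in\mathcal Y:|Zy|<\psi(y)\}\le2\,\mathbb P\{\exists y\in\mathcal Y:|g'|-g^\top y\le\psi(y)\}.$$

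**(F2)** (Ledoux, 2001.) Under a density $e^{-\mathcal V}$ with $aI\preceq\nabla^2\mathcal V\preceq bI$, a 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-ax^2/2}$. The covariance lies between $I/b$ and $I/a$, by the Cramér–Rao inequality and Brascamp and Lieb (1976). The $x$-neighbourhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-x^2/2}$.

**(F3)** (Vershynin, 2018.) Let $\Gamma$ be a $p\times m$ standard Gaussian matrix with $m\le p$. Its singular values lie within $\sqrt m+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$. For fixed $A$, the Hanson–Wright inequality and a net give, with probability at least $1-e^{-m}$,
$$\|\Gamma^\top A\Gamma-(\operatorname{tr}A)I\|\le C(\sqrt m\|A\|_F+m\|A\|).$$

**(F4)** (Kwapień and Pełczyński, 1970.) Triangular truncation of an $m\times m$ matrix increases its operator norm by at most a factor $C\log m$.

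**Lemma 12.** *Let $\epsilon=C\sqrt{(\log p)/n}$ and suppose $s>2\epsilon$. Then w.h.p. $\hat\Sigma\succeq s'D^\circ$, where $s'=(1-\epsilon)^2-\kappa\in[s-2\epsilon,s]$.*

*Proof.* The centered variable $\xi=g^\top Hg-\operatorname{tr}H$ satisfies $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality then gives $\mathbb P\{\xi\le0\}\ge1/60$. By (F2), $g$ is w.h.p. within $C\sqrt{\log p}$ of the ellipsoid $\{v:v^\top Hv\le\operatorname{tr}H\}$. Hence, for all unit $y$,
$$g^\top y\le\sqrt{n\kappa}\,|H^{-1/2}y|+C\sqrt{\log p}.$$
Also $|g'|\ge\sqrt n-C\sqrt{\log p}$ w.h.p. Put $a=1-\epsilon$ and $b=|H^{-1/2}y|$. By (F1), w.h.p. $|Zy|/\sqrt n\ge a-\sqrt\kappa\,b$ for all unit $y$. If $b<1$, the right side is positive and
$$y^\top Sy\ge(a-\sqrt\kappa\,b)^2=(a^2-\kappa)(1-b^2)+(\sqrt\kappa-ab)^2\ge s'\,y^\top By .$$
If $b\ge1$, then $y^\top By\le0$. Thus $S\succeq s'B$. ∎

**Lemma 13.** *Fix $b>0$, on which constants may depend, and suppose $n\ge bp$. Let $V$ be a $p\times p$ matrix with $\|V\|_F=1$, and put $\kappa_V=\operatorname{tr}V/\sqrt n$. Let $\|V\|^{1/4}\le\eta\le p^{-b}$. Let $\mathcal A$ be a list of at most $2p$ positive semidefinite matrices that contains $I$. With probability at least $1-e^{-2p}$ there is $R\succeq0$ such that*

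1. *$\|R\|\le2\|V\|^2/\eta^4$;*
2. *$|\langle A,R-VV^\top\rangle|\le\eta\langle A,VV^\top\rangle$ for all $A\in\mathcal A$;*
3. *$\langle S-I,R\rangle\le\kappa_V^2-2\kappa_V+C\eta\sqrt\gamma$.*

*Proof.* Set $\ell=\lceil1/\eta\rceil$, $k=\lceil\eta^4/\|V\|^2\rceil$, $m=k\ell$ and $\delta=2\eta^{3/2}$. Then
$$k\ge\eta^{-4},\qquad \sqrt m\|V\|\le\delta,\qquad \sqrt m\le\delta\sqrt p,\qquad |\kappa_V|\le\sqrt\gamma .$$
In particular $m\le\min(n,\operatorname{rank}V)$.

*Step 1: a coupling.* Let $g_0,\dots,g_m$ be independent $N(0,I_p)$ vectors and put $h_j=Vg_{j-1}$. Let $v_1,\dots,v_m$ be the Gram–Schmidt orthonormalization of $h_1,\dots,h_m$, and put $P_j=I-\sum_{l\le j}v_lv_l^\top$. Independently take chi variables $\chi_j$ with $n-j+1$ degrees of freedom and an $(n-m)\times p$ standard Gaussian matrix $Z'$. We may realize $S$ as
$$nS=\sum_{j=1}^m(\chi_jv_j+P_jg_j)(\chi_jv_j+P_jg_j)^\top+P_mZ'^\top Z'P_m .$$
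Indeed, $v_j$ is determined by $g_0,\dots,g_{j-1}$. Given these, one step of the Bartlett decomposition shows that the $j$th summand plus an independent Wishart$(n-j,P_j)$ matrix is Wishart$(n-j+1,P_{j-1})$. The claim follows by downward induction on $j$.

*Step 2: near-bidiagonal form.* Let $h,v,g$ have columns $h_j,v_j,g_j$ for $1\le j\le m$. Let $J$ have ones on the superdiagonal and zeros elsewhere. By (F3), applied to $V^\top V$ and to $V$, w.h.p.
$$\|h^\top h-I\|\le C\delta,\qquad\|g^\top h-(\operatorname{tr}V)J\|\le C\delta\sqrt p .$$
Write $h=v(I+N)$ with $N$ upper triangular. Then $N+N^\top=h^\top h-I-N^\top N$, so (F4) gives $\|N\|\le C(\delta+\|N\|^2)\log p$. The same inequality holds for the Cholesky factors along the segment from $I$ to $h^\top h$. By continuity, $\|N\|\le C\delta\log p$.

By Step 1, $v^\top Sv=\Psi^\top\Psi$, where $\sqrt n\,\Psi$ is $\operatorname{diag}(\chi_j)$ plus the strictly upper triangular part of $g^\top v=g^\top h(I+N)^{-1}$. W.h.p. $|\chi_j-\sqrt n|\le C\sqrt m$ for all $j$. Using (F4) again,
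$$\|\Psi-I-\kappa_VJ\|\le C\delta\sqrt\gamma\log^2p\le\eta\sqrt\gamma .$$
In particular $\|\Psi^\top\Psi-I\|\le C\sqrt\gamma$. For a unit vector $x\in\mathbb R^m$ and $y=hx=v(I+N)x$, it follows that
$$y^\top(S-I)y\le2\kappa_V\,x^\top Jx+\kappa_V^2+C\eta\sqrt\gamma .$$

Split $\{1,\dots,m\}$ into $k$ intervals of length $\ell$. Let $x_a$ have alternating entries $\pm\ell^{-1/2}$ on the $a$th interval and vanish elsewhere. Then $x_a^\top Jx_a=-1+1/\ell$, and the vectors $y_a=hx_a$ are independent $N(0,VV^\top)$.

Put $Y=k^{-1/2}[y_1,\dots,y_k]$ and $R=YY^\top$. Property 3 follows from the last display. Property 1 follows from $\|Y\|^2\le\|h\|^2/k\le2/k$. By Hanson–Wright, property 2 fails with probability at most $4pe^{-ck\eta^2}=o(1)$.

*Step 3: the probability.* By Step 2, the set of matrices $Z_0$ that admit such a $Y$, with $\|Y\|^2\le2/k$, has Gaussian measure at least $1/2$. By (F2), with probability at least $1-e^{-2p}$ it contains a $Z_0$ with $\|Z-Z_0\|_F\le2\sqrt p$. Use the $Y$ belonging to $Z_0$. Properties 1 and 2 do not involve $Z$. Property 3 persists with a larger $C$, because $\|Z_0Y\|_F\le C\sqrt n$ and $\|(Z-Z_0)Y\|_F\le3\eta^2\sqrt p$. ∎

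### A.2 Section 2

#### Proof of Lemma 2

A feasible point satisfies $\Sigma-\mathscr D\succeq\Sigma/n$, and the feasible points with nonnegative trace form a compact set. The function df is strictly convex. This gives existence, strict log-concavity and uniqueness.

The first-order condition is
$$s=\operatorname{tr}D^\circ\cdot(G\Sigma G)_{ii}/n\qquad\text{for all }i,\tag{5}$$
which says $Q^\circ_{ii}=1$. Since $\Sigma^{1/2}Q^\circ\Sigma^{1/2}=t^2H^2$,
$$t^2ns=\operatorname{tr}D^\circ=\langle D^\circ,Q^\circ\rangle=t^2\langle B,H^2\rangle=t^2(\operatorname{tr}H^2-n\kappa).$$
So $\operatorname{tr}H^2=n$, and Cauchy–Schwarz gives $\kappa\le\sqrt\gamma$. Finally $T_n=s\operatorname{tr}D^\circ=s^2t^2n$. ∎

#### Proof of Theorem 3

The lower bound follows from Lemma 12. It is trivial if $s\le2\epsilon$, because $T(\hat\Sigma)\ge0$.

For the upper bound apply Lemma 13 with $V=H/\sqrt n$ and $\eta=\rho^{1/8}$. The list consists of $I$ and the matrices $A_i=\Sigma^{-1/2}e_ie_i^\top\Sigma^{-1/2}$. Here $\kappa_V=\kappa$. The matrix $Q=t^2n\,\Sigma^{-1/2}R\Sigma^{-1/2}$ satisfies
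$$|Q_{ii}-Q^\circ_{ii}|\le\eta Q^\circ_{ii},\qquad\langle\hat\Sigma,Q\rangle\le t^2n(s^2+C\eta).$$
Since $\hat D\preceq\hat\Sigma$,
$$\operatorname{tr}\hat D\le\langle\hat D,Q\rangle+\eta\|\hat D\|_1\le T_n+C\eta\,t^2n+\eta\|\hat D\|_1 .$$
Now $t^2n=\operatorname{tr}D^\circ/s\le\operatorname{tr}\Sigma/s$. Also $\hat D_{ii}\le\hat\Sigma_{ii}$ and $\operatorname{tr}\hat D\ge0$, so $\|\hat D\|_1\le2\operatorname{tr}\hat\Sigma\le4\operatorname{tr}\Sigma$ w.h.p.

Under the constraint $\mathscr D\succeq0$, condition (5) becomes $Q^\circ_{ii}\ge1$, with equality where $D^\circ_{ii}>0$. Thus $\langle D^\circ,Q^\circ\rangle=\operatorname{tr}D^\circ$ and $\operatorname{tr}H^2=n$ still hold. The point $s'D^\circ$ is still feasible, and the last display holds because $\hat D\succeq0$. ∎

### A.3 Section 3

Under Assumption 6 we have $n\ge p_*\ge p/K^2$. Hence $t_0:=\omega_{\rm sum}/\sqrt n\asymp\sqrt\gamma\le C$. Put $P=I-UU^\top$.

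**Lemma 14.** *If $\hbar\le\hbar_0$, then (4) has positive value, and $D^\circ=D-E$ with*
$$t=t_0(1+O(\hbar)),\qquad E_{ii}=t_0\omega_i(1+O(\hbar)),\qquad s=1-\sqrt{p_*/n}+O(\hbar\sqrt\gamma)\ge c .$$
*Moreover $\|H\|\le C/t$ and $\|Q^\circ\|\le C$.*

*Proof.* For now let $t\in[t_0/2,2t_0]$ be free. For diagonal $E$ put $G=(L+E)^{-1}$ and $H=\Sigma^{1/2}G\Sigma^{1/2}$. Minimize the strictly convex function $\operatorname{tr}E+t^2\operatorname{tr}H$ over the box $|E_{ii}/(t\omega_i)-1|\le\delta$, where $\delta\le1/2$.

By the Woodbury identity, $G=E^{-1}-E^{-1}UM_0U^\top E^{-1}$ with $0\preceq M_0\preceq\|E\|I$. So $Ge_i=(e_i-u_i)/E_{ii}$, where $|u_i|^2\le C\hbar$ and $|e_i^\top u_i|\le C\hbar$. Since $G\Sigma G=G+G(D-E)G$, we get
$$G_{ii}=\frac{1+O(\hbar)}{E_{ii}},\qquad(G\Sigma G)_{ii}=\frac{\omega_i^2+O(\hbar)}{E_{ii}^2},$$
with constants independent of $\delta$.

The $i$th partial derivative of the objective is $1-t^2(G\Sigma G)_{ii}$. Take $\delta$ to be a large multiple of $\hbar$. This derivative is then positive on the upper $i$th face of the box and negative on the lower one. So the minimizer is interior and satisfies $t^2(G\Sigma G)_{ii}=1$. (If $L=0$, this holds directly at $E_{ii}=t\omega_i$.) The minimizer is continuous in $t$, and at it
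$$\operatorname{tr}H=p+\langle D-E,G\rangle=\frac{\sum_i\omega_i+O(\hbar p)}t,$$
$$\operatorname{tr}H^2=\operatorname{tr}H+\frac{\operatorname{tr}(D-E)}{t^2}=\frac{\omega_{\rm sum}^2}{t^2}(1+O(\hbar)).$$

By the intermediate value theorem, $\operatorname{tr}H^2=n$ for some $t=t_0(1+O(\hbar))$. For this $t$, the number $s=1-\operatorname{tr}H/n$ has the stated form, and $\operatorname{tr}(D-E)=t^2ns>0$. Hence $D-E$ satisfies (5), and by log-concavity it equals $D^\circ$.

Finally, $\|G\|\le C/t$ and $\|D^\circ\|\le C$. Therefore $\|H\|\le1+\|D^\circ\|\|G\|\le C/t$ and $\|Q^\circ\|=t^2\|G+GD^\circ G\|\le C$. ∎

#### Proof of Theorem 7

The first claim follows from Lemma 14. For the second, we start from the following inequality, valid for every $Q\succeq0$:
$$\langle\hat D(\tau),Q-I\rangle\le\langle\hat\Sigma,Q\rangle-T(\hat\Sigma)+\tfrac\tau4\|Q\|_F^2.\tag{6}$$
This is immediate for $\tau=0$. For $\tau>0$ let $N=\hat\Sigma-\hat L(\tau)-\hat D(\tau)$ be the residual in (2). The optimality conditions say that $Q_\tau=I-N/\tau$ lies in $\mathcal E$ and that $\langle\hat L(\tau),Q_\tau\rangle=0$. Hence
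$$\operatorname{tr}\hat D(\tau)=\langle\hat\Sigma-N,Q_\tau\rangle\ge T(\hat\Sigma)+\|N\|_F^2/\tau,$$
$$\langle\hat D(\tau),Q\rangle\le\langle\hat\Sigma-N,Q\rangle\le\langle\hat\Sigma,Q\rangle+\|N\|_F^2/\tau+\tfrac\tau4\|Q\|_F^2 .$$
Subtracting gives (6).

We now build a test matrix $Q$ for every diagonal sign matrix $\sigma$. Let $\eta=p^{-1/(10K)}$ and $\varepsilon=\sqrt\eta$. Let $M=tG\Sigma^{1/2}$, so that $MM^\top=Q^\circ$, and put
$$M_\sigma=(I+\varepsilon P\sigma)M,\qquad\Sigma^{1/2}M_\sigma/t=H+\Xi,\qquad \Xi=(\varepsilon/t)\,\Sigma^{1/2}P\sigma M .$$
Since $LP=0$, we have $\|\Sigma^{1/2}P\|\le\sqrt K$ and $P\Sigma^{1/2}H^{-1}\Sigma^{1/2}P=PEP$. Thus $\|\Xi\|\le C\varepsilon/t$, and
$$\alpha:=\frac{\|H+\Xi\|_F}{\sqrt n}=1+O(\varepsilon),\quad \nu:=\frac{\operatorname{tr}\Xi}n=O(\varepsilon\sqrt\gamma),\quad\frac{\operatorname{tr}(\Xi^\top H^{-1}\Xi)}n=O(\varepsilon^2\sqrt\gamma).$$

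Apply Lemma 13 to $V=(H+\Xi)/(\alpha\sqrt n)$, with the list $I,H^{-1},A_1,\dots,A_p$. Here $\|V\|^2\le C/p$ and $\kappa_V=(\kappa+\nu)/\alpha$. By a union bound, w.h.p. the conclusion holds for all $2^p$ choices of $\sigma$.

Put $Q=t^2n\alpha^2\,\Sigma^{-1/2}R\Sigma^{-1/2}$. Then
$$Q_{ii}=(1+O(\eta))(M_\sigma M_\sigma^\top)_{ii}=1+2\varepsilon\sigma_{ii}+O(\varepsilon\sqrt\hbar+\varepsilon^2).$$
For small $\hbar_0$ this gives $\sigma_{ii}(Q_{ii}-1)\ge\varepsilon$ for all $i$. Also $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q\le Cp/\eta^4$.

Next use $S-sB=(S-I)+\kappa I+sH^{-1}$. Properties 2 and 3 of Lemma 13 give
$$\begin{aligned}\alpha^2\langle S-sB,R\rangle&\le(\kappa+\nu)^2-2\alpha(\kappa+\nu)+\kappa\alpha^2+s(\kappa+2\nu)+C\eta\sqrt\gamma\\&=\kappa(\alpha-1)^2-2\nu(\alpha-1)+\nu^2+C\eta\sqrt\gamma .\end{aligned}$$
The terms of first order in $\varepsilon$ have cancelled. As $t^2n\le Cp$,
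$$\langle\hat\Sigma-D^*,Q\rangle\le Cp\,\eta\sqrt\gamma .\tag{7}$$

Let $\Delta=\hat D(\tau)-D^*$ and choose $\sigma$ to match its signs. By (6), (7) and the lower bound in Theorem 3,
$$\varepsilon\|\Delta\|_1\le\langle\Delta,Q-I\rangle\le\langle\hat\Sigma-D^*,Q\rangle+T_n-T(\hat\Sigma)+\tfrac\tau4\|Q\|_F^2\le Cp\,\eta\sqrt\gamma .$$
Divide by $\varepsilon p$. ∎

#### Proof of Corollary 8

We may take $\hbar_0<1/2$, so $T(\Sigma)=\omega_{\rm sum}^2$ by Proposition 1. Also $\sum_i\bar d_i=\omega_{\rm sum}^2(1-\sqrt{p_*/n})^2$. Now apply Theorem 7.

Under the extra condition, Lemma 14 gives $D^\circ\succeq0$ for small $\hbar_0$. By Lemma 12, the constrained value then lies between $s'\operatorname{tr}D^\circ$ and $T(\hat\Sigma)$. ∎

#### Two lemmas for Theorem 9

From here until the end of A.3 we assume $n\le Kp$. Then $t\asymp1$ and $\|H\|\le C$.

**Lemma 15** (Delocalization). *Under the assumptions of Theorem 7, w.h.p. every minimizer $\hat Q$ in (1) for $\hat\Sigma$ has the following property. The matrix $\hat R=\Sigma^{1/2}\hat Q\Sigma^{1/2}$ satisfies $\|\hat R\|\le p^{1-c}$ and $|\operatorname{tr}\hat R-t^2n|\le p^{1-c}$.*

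*Proof.* Let $\phi$ be a norm with $\phi(y)\le\sqrt K|y|$. Put $h=Hg/\sqrt n$ and $m_\phi=\mathbb E\phi(h)$. We claim that w.h.p., for all $y$,
$$y^\top(S-sB)y\ge c\,(\phi(y)-m_\phi|y|)^2-p^{-1/3}|y|^2.\tag{8}$$

For unit $y$ put $z=(|g'|-g^\top y)/\sqrt n$. Using $z_+^2\ge2sz-s^2$ and completing the square,
$$z_+^2-s\,y^\top By\ge s(y-h)^\top H^{-1}(y-h)+2s\Big(\frac{|g'|}{\sqrt n}-1\Big)+s\Big(\kappa-\frac{g^\top Hg}n\Big).$$
W.h.p. the last two terms and $\phi(h)-m_\phi$ are $O(\sqrt{(\log p)/p})$. Hence, for a small $c$ and all unit $y$,
$$z_+^2>r(y):=s\,y^\top By+c(\phi(y)-m_\phi)^2-p^{-1/3}.$$
Applying (F1) with $\psi=\sqrt{nr}$ on the set $\{r\ge0\}$ proves (8).

Use (8) for $\phi_2(y)=|\Sigma^{-1/2}y|$ and $\phi_1(y)=\|\Sigma^{-1/2}y\|_1/\sqrt p$. Since $\Sigma^{-1/2}h\sim N(0,Q^\circ/(t^2n))$ and $\|Q^\circ\|\le C$,
$$m_{\phi_2}=(1+O(1/p))\sqrt{\frac p{t^2n}},\qquad m_{\phi_1}=\sqrt{\frac2\pi}\sqrt{\frac p{t^2n}} .$$
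Fix the data and let $y=\hat R^{1/2}\xi$, with $\xi$ standard Gaussian. By Theorem 7, $\mathbb E\,y^\top(S-sB)y=\operatorname{tr}(\hat D-D^*)\le Cp^{1-c}$. So for both norms
$$\mathbb E(\phi(y)-m_\phi|y|)^2\le C(p^{1-c}+p^{-1/3}\operatorname{tr}\hat R).$$

The unit diagonal of $\hat Q$ gives $\mathbb E\phi_2(y)^2=p$ and $\mathbb E\phi_1(y)=\sqrt{2p/\pi}$. By the triangle inequality in $L^2$, the first identity yields $\operatorname{tr}\hat R=t^2n(1+O(p^{-c}))$. The second then yields $\mathbb E|y|=t\sqrt n(1+O(p^{-c}))$. Hence $\operatorname{Var}|y|\le Cp^{1-c}$.

Let $\xi_1$ be the coordinate of $\xi$ along a top eigenvector of $\hat R$. Gaussian integration by parts and Cauchy–Schwarz give
$$\sqrt{2\operatorname{Var}|y|}\ge\mathbb E\big[(\xi_1^2-1)|y|\big]=\|\hat R\|\,\mathbb E\frac{\xi_1^2}{|y|}\ge\frac{2\|\hat R\|}{\pi\,\mathbb E|y|}.$$
This proves the bound on $\|\hat R\|$ after decreasing $c$. ∎

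**Lemma 16.** *Suppose $(1+1/K)p\le n\le Kp$. Let $A\sim\mathrm{Wishart}(n-1,I_{p-1})$ and $\zeta\sim N(0,I_{p-1})$ be independent. Fix $\beta$ with $|\beta|\le\beta_0(K)$. Let $R\succeq0$ be a measurable function of $A_\beta=A-\beta\zeta\zeta^\top$ with $\|R\|\le p^{1-c}$ and $\operatorname{tr}R\le Cp$. Then w.h.p.*
$$|\zeta^\top R\zeta-\operatorname{tr}R|\le(C|\beta|+o(1))\,p .$$

*Proof.* Put $u=\beta\zeta^\top A_\beta^{-1}\zeta$. By (F3), for small $\beta_0$ we have w.h.p. $A_\beta\succeq cnI$ and $|u|\le1/2$. Condition on a value $A_\beta\succeq cnI$. By the Wishart density formula, the conditional law $\pi$ of $\zeta$ has density proportional to
$$(1+u)_+^{\,b}\,e^{-(1+\beta)|\zeta|^2/2},\qquad b=(n-p-1)/2 .$$

Fix a smooth compactly supported $f$ with $f(u)=\log(1+u)$ for $|u|\le1/2$. Define a probability measure $\tilde\pi$ by replacing $(1+u)_+^b$ with $e^{bf(u)}$. The Hessian of $bf(u)$ in $\zeta$ has norm at most
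$$b|\beta|\,\|A_\beta^{-1}\|\,\big(2|f'(u)|+4|uf''(u)|\big)\le C|\beta| .$$
So $\tilde\pi$ is a symmetric measure to which (F2) applies, with both constants equal to $1+O(|\beta|)$.

Apply (F2) to $|\zeta|$ and to $|R^{1/2}\zeta|$. Under $\tilde\pi$, both $|u|\le1/2$ and the stated bound then hold w.h.p. On $\{|u|\le1/2\}$ the two measures are proportional, so $\pi\le2\tilde\pi$ there. Averaging over $A_\beta$ completes the proof. ∎

#### Proof of Theorem 9

*Step 1: detaching variables from the factors.* Write $L=\Lambda\Lambda^\top$ and $\hat\Sigma=\mathbf Y^\top\mathbf Y/n$, where $\mathbf Y=\Phi\Lambda^\top+Z_0D^{1/2}$. Here $\Phi$ and $Z_0$ are independent standard Gaussian matrices, and $Z_0$ has columns $z_l$.

Fix a set $\mathcal I$ of one or two indices. Set the rows of $\Lambda$ in $\mathcal I$ to zero, and mark the resulting model by primes. Its coherence is at most $2\hbar$. A subscript "$-$" means that the variables in $\mathcal I$ are deleted.

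Choose $c_1\in(0,1/4)$ so that, in both models, the bounds on $\|\hat D-D^*\|_1$ from Theorem 7 and those of Lemma 15 are $o(p^{1-c_1})$. Take $c_0=c_1/2$, so that $\hbar p^{1-c_1}\to0$.

We claim that w.h.p., for all $X\in\mathbb R^{p\times p}$ with rows of length at most $C$ and $\|\Sigma'^{1/2}X\|^2\le Cp^{1-c_1}$,
$$\langle\hat D,XX^\top\rangle\le\langle\hat\Sigma',XX^\top\rangle+o(1).\tag{9}$$
The same holds with the primed and unprimed models exchanged.

To prove this, let $v=P_{\cdot\,\mathcal I}P_{\mathcal I\mathcal I}^{-1}-I_{\cdot\,\mathcal I}$. Its rows in $\mathcal I$ vanish, its entries are $O(\hbar)$, and $\|v\|^2=O(\hbar)$. Put $\tilde X=X+vX_{\mathcal I}$, where $X_{\mathcal I}$ consists of the rows of $X$ in $\mathcal I$. Since $\Lambda^\top P=0$, we have $\Lambda^\top\tilde X=\Lambda'^\top X$. Therefore
$$\mathbf Y\tilde X=\mathbf Y'X+Z_0D^{1/2}vX_{\mathcal I}.$$
W.h.p. the last term, which has rank at most two, has norm $O(\sqrt{n\hbar})$, while $\|\mathbf Y'X\|^2\le Cnp^{1-c_1}$. Thus $\langle\hat\Sigma,\tilde X\tilde X^\top\rangle=\langle\hat\Sigma',XX^\top\rangle+o(1)$.

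The matrix $\tilde X\tilde X^\top-XX^\top$ has bounded rank and norm $o(1)$, so its inner product with $D^*$ is $o(1)$. Its diagonal entries are $O(\hbar)$, so its inner product with $\hat D-D^*$ is also $o(1)$. Now (9) follows from $\hat D\preceq\hat\Sigma$. For the exchanged statement use $X-vX_{\mathcal I}$.

Let $\mathcal G$ be the deterministic compact set of matrices $R=\Sigma_-^{1/2}Q\Sigma_-^{1/2}$, with $Q$ a correlation matrix, such that
$$\|R\|\le p^{1-c_1},\qquad|\operatorname{tr}R-\omega_{\rm sum}^2|\le p^{1-c_1}.$$
For $u\in[0,\infty)^{\mathcal I}$ define
$$F(u)=\min\frac1n\Big\|\mathbf Y_-X_-+\sum_{l\in\mathcal I}u_lz_lx_l^\top\Big\|_F^2 .$$
The minimum is over unit vectors $x_l\in\mathbb R^p$ and matrices $X_-$ with $\Sigma_-^{1/2}X_-X_-^\top\Sigma_-^{1/2}\in\mathcal G$.

Since $\Sigma'$ is block diagonal, Lemmas 14 and 15 show that a dual solution for $\hat\Sigma'$ is admissible. In particular $\mathcal G$ is nonempty, and $F(\omega_{\mathcal I})\le T(\hat\Sigma')$. The exchanged form of (9), applied to a dual solution for $\hat\Sigma$, gives $T(\hat\Sigma')\le\operatorname{tr}\hat D+o(1)$.

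Finally, apply (9) to the minimizer defining $F(u)$, with rows $u_lx_l^\top/\omega_l$ for $l\in\mathcal I$. Writing $\theta_l=\hat D_{ll}/\omega_l^2$, we obtain, for bounded $u$,
$$F(u)-F(\omega_{\mathcal I})\ge\sum_{l\in\mathcal I}\theta_l(u_l^2-\omega_l^2)-o(1).\tag{10}$$

*Step 2: part (a).* Take $\mathcal I=\{i,j\}$ with $|\omega_i-\omega_j|\le\delta$. Expanding the square and optimizing over the $x_l$ gives, w.h.p., $F(u)=|u|^2-\varphi(u)+o(1)$, where
$$\varphi(u)=\max_{X_-}\frac1n\Big(2\sum_{l\in\mathcal I}u_l\,|X_-^\top\mathbf Y_-^\top z_l|-\|\mathbf Y_-X_-\|_F^2\Big).$$
This function is convex in $u$.

Condition on $\mathbf Y_-$, which w.h.p. satisfies $\|\mathbf Y_-\Sigma_-^{-1/2}\|\le C\sqrt n$. Then $\varphi(u)$ is $Cp^{-c_1/2}$-Lipschitz in $(z_i,z_j)$, and its conditional mean is symmetric in the two coordinates of $u$. By (F2), for each fixed $u$ we have w.h.p. $F(u_1,u_2)=F(u_2,u_1)+o(1)$. Together with convexity, this gives, for $h=\pm2\delta$,
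$$F(\omega_i+h,\omega_j)+F(\omega_j,\omega_i-h)-2F(\omega_i,\omega_j)\le2h^2+o(1).$$
Insert (10) at the first two points and rearrange:
$$(\theta_i-\theta_j)\,(2\omega_ih+\omega_j^2-\omega_i^2+h^2)\le2h^2(1-\theta_j)+o(1).$$
The second factor on the left has the sign of $h$ and magnitude at least $\omega_i\delta$. Hence
$$|\theta_i-\theta_j|\le C\delta(1+|\theta_j|).$$
A union bound gives this for all such pairs.

By Theorem 7, at most $o(p^{1-c_0})$ indices $j$ have $|\hat D_{jj}-\bar d_j|>\delta$. So every $i$ as in (a) has a partner $j\ne i$ outside this set. Since $\bar d_j/\omega_j^2$ is a bounded Lipschitz function of $\omega_j$, part (a) follows.

*Step 3: part (b).* Take $\mathcal I=\{i\}$. Rotate $\mathbb R^n$ so that $z_i=\lambda\sqrt n\,e_1$, where w.h.p. $\lambda=1+o(1)$. The rotated $\mathbf Y_-\Sigma_-^{-1/2}$ is still standard Gaussian. Let $\zeta^\top$ be its first row and $A$ the sum of the outer products of its other rows. With $q(R)=\zeta^\top R\zeta/n$,
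$$F(u)=\min_{R\in\mathcal G}\Big\{\frac{\langle A,R\rangle}n+\big(\lambda u-\sqrt{q(R)}\big)^2\Big\}.$$

Let $R_\beta$ minimize $\langle A-\beta\zeta\zeta^\top,R\rangle$ over $\mathcal G$, chosen as a measurable function of $A_\beta$. Put $F_0=\langle A,R_0\rangle/n$. Lemma 16 gives $q(R_\beta)=t_0^2+O(|\beta|)+o(1)$. Taking $\beta=0$ shows that
$$F(t_0)\le F_0+o(1).$$

Now fix a small $\beta>0$. Comparing any $R\in\mathcal G$ with $R_\beta$ and with $R_{-\beta}$ gives
$$\frac{\langle A,R\rangle}n\ge F_0+\beta\,|q(R)-t_0^2|-C\beta^2-o(1).$$
Under either hypothesis in (b) we have $|\omega_i-t_0|\ge c\delta$. So $\sqrt{q(R)}$ is at distance at least $c\delta/3$ from $t_0$ or from $\lambda\omega_i$. Choosing $\beta$ to be a small multiple of $\delta$ yields
$$F(\omega_i)\ge F_0+c\delta^2-o(1).$$

By (10) at $u=t_0$, we conclude that $\theta_i(\omega_i^2-t_0^2)\ge c\delta^2-o(1)>0$. Thus $\hat D_{ii}$ has the sign of $n\omega_i^2-\omega_{\rm sum}^2$. A union bound over $i$ finishes the proof. ∎

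### A.4 Section 4

#### Proof of Theorem 11

The algorithm is equivariant under rescaling of the variables, and the loss is invariant. First rescale so that $D=I$. Then $P\preceq\Sigma^{-1}\preceq I$. Rescale again so that $(\Sigma^{-1})_{ii}=1$ for all $i$. Now $\omega_i^2\in[1-\hbar,1]$ and the coherence is at most $2\hbar$. So Theorem 7 applies and gives
$$D^*_{ii}=(1-\sqrt\gamma)^2\omega_i^2+O(\hbar\sqrt\gamma).$$

Each $n/w_i$ is chi-squared with $n-p+1$ degrees of freedom. Multiply all weights by $(n-p+1)/n$, which does not change $\hat D^w$. Then $W=\operatorname{diag}(w_i)$ satisfies $\|W-I\|\le C\sqrt{(\log p)/p}$ w.h.p. By Lemma 12,
$$\langle\hat D^w,W\rangle\ge s'\langle D^\circ,W\rangle\ge\langle D^*,W\rangle-Cp\sqrt{(\log p)/n}.$$

Put $\Delta=\hat D^w-D^*$, and take the matrix $Q$ from the proof of Theorem 7 for the signs of $\Delta$. Then $\sigma_{ii}(Q_{ii}-w_i)\ge\varepsilon/2$. Using $\hat D^w\preceq\hat\Sigma$ and (7),
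$$\tfrac\varepsilon2\|\Delta\|_1\le\langle\Delta,Q-W\rangle\le\langle\hat\Sigma-D^*,Q\rangle+Cp\sqrt{(\log p)/n}\le Cp\,\varepsilon^2\sqrt\gamma .$$
Since $(1-\sqrt\gamma)^2\ge c$, the theorem follows. ∎
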